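# How many peers does fairness need? The sample complexity of undoing label and selection bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness intervention should turn biased data into a model that is accurate in the unbiased world. Favier et al. asked which intervention achieves this for which kind of bias, and left open how their conditions can be used with finite data. We answer both questions for fair worlds that satisfy conditional statistical parity over $N$ strata. This includes "We're All Equal" on a discrete feature space. Under an identifiability condition, excess fair-world error $\varepsilon$ in a hypothesis class of dimension $d$ takes $d/\varepsilon^2$ records plus a price for the bias. The price is $N^{1/2}/\varepsilon$ for selection bias, $N^{4/5}/\varepsilon^{2/5}$ for label bias, and $N^{6/7}/\varepsilon^{2/7}$ for both together. All three bounds are tight up to constants. The optimal interventions compare each deprived individual with one, two and three privileged peers respectively. When strata are numerous, measures that use fewer peers, including demographic parity and equalized odds, provably fail. We also determine the value of unlabeled fair data and the cost of testing a bias model.

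## 1 Introduction

Training data can misrepresent a population in two basic ways. A health care algorithm studied by Obermeyer et al. [1] was trained on medical spending, which understated the needs of Black patients. This is *label bias*. A fraud model trained on reported cases sees some offenders more often than others. This is *selection bias*. In both cases, accuracy on the available data is the wrong objective.

The Fair World Framework of Favier, Calders, Pinxteren and Meyer [2] makes this precise. An unobserved distribution satisfies a fairness criterion, a biasing process turns it into data, and models are judged on the unobserved distribution. Favier et al. ask whether a mitigation technique can recover the fair model, and how the right fairness measure depends on the bias. Under the "We're All Equal" worldview, they show that label bias leaves a linear relation between the scores of the two groups, and selection bias leaves one between their odds. As they point out, using these relations requires the exact conditional distribution of the biased label.

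That distribution is usually out of reach. Even a few dozen categorical attributes define more strata than there are records. We show that the fair world can be learned without it, and we determine how much data this takes. Our contributions are the following.

1. For each kind of bias we give a fairness measure, the *peer disparity*, and an intervention that approaches the best fair-world classifier in any class of finite dimension. The bias may be of any fixed strength, and the label need not be binary.
2. We prove that no learner does better. For a fixed number of labels and a fixed margin of identifiability, the sample complexity of a small excess error $\varepsilon$ is of order $d/\varepsilon^2$ plus the following term.

| Bias | Peers | Arbitrary strata | Balanced strata | Known stratum sizes |
|---|---|---|---|---|
| Selection | 1 | $N^{1/2}/\varepsilon$ | $N^{1/2}/\varepsilon$ | $0$ |
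| Label | 2 | $N^{4/5}/\varepsilon^{2/5}$ | $N^{2/3}/\varepsilon^{2/3}$ | $N^{1/2}/\varepsilon$ |
| Both | 3 | $N^{6/7}/\varepsilon^{2/7}$ | $N^{3/4}/\varepsilon^{1/2}$ | $N^{1/2}/\varepsilon$ |

3. We show that, when the stratum sizes are unknown, these numbers of peers are necessary for interventions driven by fairness measures.
4. We show that testing the relations of [2] takes $\Theta(N^{6/7})$ records.

The type of bias therefore determines both the measure a practitioner should use and the amount of data it needs.

## 2 Related Work

### 2.1 Recovering from biased data.

Wick et al. [3] found in simulations that fairness constraints can improve accuracy on unbiased data. Blum and Stangl [4] proved that equal opportunity recovers the Bayes classifier of a stylized distribution for a range of biases. Sharma and Deshpande [5] observed that these biases act on scores by linear fractional maps. They extended recovery to arbitrary distributions and classes, provided the optimal classifier is itself fair and robust and the bias lies in a suitable region. Maity et al. [6] characterize recovery by risk parity constraints under subpopulation shift.

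These recovery theorems concern infinite data. Our assumption on the world differs from theirs, and neither implies the other. We need no condition on the optimal classifier, and we obtain matching finite-sample bounds.

### 2.2 Identifying the bias.

A known label noise can be removed from a loss by inverting the noise matrix [7]. Wang et al. [8] adapt such corrections to group-dependent noise. Shanmugam and Pierson [9] identify relative underdiagnosis rates by assuming that groups share the same true risk given the features. Zhang et al. [10] identify a latent fair decision rule with an auxiliary variable. Zhu et al. [11] estimate noise matrices from triples of neighbors that are assumed to share one true label. Our peers share only a label distribution.

### 2.3 Inference with many strata.

Our one-peer estimator is the classical matched-pairs odds ratio [12]. The additional peers act as instruments, as replicate measurements do in errors-in-variables regression. Zeng et al. [13] obtain $\sqrt N$ upper bounds for certain treatment effects with discrete covariates. Our estimator for known stratum sizes resembles their second-order estimator.

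Canonne et al. [14] proved that testing conditional independence of binary variables, at constant distance, takes $\Theta(N^{6/7})$ samples. We borrow their method of hiding moment-matched light strata behind heavy ones. What we add is a moment matching that stays inside each bias model, together with estimators showing that it is the best possible. To our knowledge, the resulting rates for label bias and combined bias are new.

## 3 Notation

We use the following variables.

- $X\in\mathcal X$ is the feature vector. A known map assigns it a *stratum* $S=S(X)\in\{1,\dots,N\}$.
- $A\in\{0,1\}$ is the group, with $0$ deprived and $1$ privileged.
- $Y\in\{1,\dots,L\}$ is the label, where $L\ge2$.

We write the fair law of $(X,Y)$ in group $a$ as an $\mathbb R^L$-valued measure $P_a$, with one coordinate per label. The corresponding biased law is $D_a$. A dataset has $n$ independent records from each of $D_0$ and $D_1$.

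The standard basis is $e_1,\dots,e_L$, and $\mathbf 1$ is the all-ones vector. The symbol $|\cdot|$ denotes the Euclidean norm of the entries of a vector, matrix or tensor. We put $u\wedge v=uv^\top-vu^\top$. This matrix vanishes exactly when $u$ and $v$ are parallel, and $|u\wedge v|^2\le2|u|^2|v|^2$.

A class $\mathcal H$ of classifiers $h(x,a)$ has *dimension* at most $d$, where $d\ge1$, if for each $a,y$ the sets $\{x:h(x,a)=y\}$ have VC dimension at most $d$. We take $\mathcal H$ countable to avoid questions of measurability. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$ and on the parameters $\pi$ and $\kappa$ defined below.

## 4 Fair World Framework

The fair world satisfies *conditional statistical parity*: $Y$ is independent of $A$ given $S$. Equivalently,
$$P_a(S=s)=w_a(s)\,v_s,$$
where $w_a(s)$ is the size of stratum $s$ in group $a$ and the probability vector $v_s$ is common to both groups. The case $S=X$ is "We're All Equal" (WAE), and the case $N=1$ is statistical parity. We call $\omega_s=\min(w_0(s),w_1(s))$ the *overlap*, and call a stratum *shared* if $\omega_s>0$.

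Fix known positive weights with $\pi_0+\pi_1=1$, such as the population shares. The fair-world error and the excess error are
$$R(h)=\sum_a\pi_aP\big(h(X,a)\ne Y\mid A=a\big),\qquad \operatorname{ex}(h)=R(h)-\inf_{h'\in\mathcal H}R(h').$$

## 5 Bias

### 5.1 Label Bias and Selection Bias

As in [2], the bias depends only on the group and the true label. Let $M_{y'y}$ be proportional to the probability that a deprived individual with label $y$ is kept and recorded with label $y'$. Then
$$D_0=MP_0,\qquad D_1=P_1.$$
The three bias models correspond to three matrix algebras.

- **Selection bias** ($m=1$): $M$ lies in $\mathcal L_1$, the diagonal matrices.
- **Label bias** ($m=2$): $M$ lies in $\mathcal L_2$, the matrices with equal column sums.
- **Both** ($m=3$): $M$ lies in $\mathcal L_3$, all matrices.

An *instance* is a fair world $P$ with an invertible $M\in\mathcal L_m$ such that $MP_0$ is a probability law. We write $C^*=M^{-1}$.

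Treating the privileged group as unbiased fixes a point of reference. Suppose the two groups in fact suffer invertible biases $M_0,M_1\in\mathcal L_m$. The world $P'_a\propto M_1P_a$ is again fair, and it produces the same data with $M\propto M_0M_1^{-1}$. We then learn $P'$, the world in which everyone is treated as the privileged group is. To cover this case, we allow $M$ to have negative entries.

### 5.2 Regular Instances

An instance is **$\kappa$-regular** if $|M|,|M^{-1}|\le1/\kappa$ and
$$\sum_s\omega_s\,|Ev_s\wedge v_s|^2\ \ge\ \kappa|E|^2\qquad\text{for all }E\in\mathcal L_m\text{ with trace zero.}\tag{1}$$

For binary labels, (1) holds for some $\kappa>0$ exactly when the shared strata exhibit one positive-label rate in $(0,1)$ if $m=1$, two distinct rates if $m=2$, and three distinct rates if $m=3$.

Some such condition is needed. Suppose the left side of (1) vanishes for some $E\neq0$, and the label probabilities are bounded away from zero. Then for small $t$, replacing $P_0$ by a multiple of $(I+tE)P_0$ gives another fair world that explains the same data.

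We write $D_0(S=s)=p_0(s)u_s$ and $D_1(S=s)=p_1(s)v_s$, where $u_s$ is a probability vector. In a regular instance, whenever $w_0(s)>0$,
$$u_s=Mv_s/Z_s,\qquad p_0(s)=Z_sw_0(s),\qquad Z_s=\mathbf 1^\top Mv_s\asymp1.\tag{2}$$
The last estimate holds because $Mv_s$ is nonnegative, so $Z_s$ is its $\ell_1$ norm.

## 6 Worldview and Bias Combinations

We study three regimes. With *arbitrary* strata there is no further assumption. With *balanced* strata, $w_1(s)\le1/(\kappa N)$ for all $s$. With *known* sizes, the learner is given $w_0$ and $w_1$.

Let
$$\mathcal R=\sup_{\mathcal X,S,\mathcal H}\ \inf_{\hat h}\ \sup_{(P,M)}\ \mathbb E\operatorname{ex}(\hat h).$$
The outer supremum is over problems with $N$ strata and dimension at most $d$. The inner one is over the $\kappa$-regular instances of the regime. The learner may be randomized and may output classifiers outside $\mathcal H$.

**Theorem 6.1 (Main theorem).** *For every $L$ there is $\kappa_0>0$ such that, for all $0<\kappa\le\kappa_0$, $N\ge4(L+2)$ and $d,n\ge1$,*
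$$\mathcal R\ \asymp\ \min\left\{1,\ \sqrt{\frac dn}+\frac1{\sqrt n}\Big(\frac Nn\Big)^{\rho}\right\},\tag{3}$$
*where $\rho$ is given by the following table.*

| | Arbitrary | Balanced | Known |
|---|---|---|---|
| $m=1$ | $1/2$ | $1/2$ | $0$ |
| $m=2$ | $2$ | $1$ | $1/2$ |
| $m=3$ | $3$ | $3/2$ | $1/2$ |

Solving (3) for $n$ gives the table in the introduction. The upper bound is Theorem 6.2 and the lower bound is Theorem 6.3.

### 6.1 A Fairness Measure for Each Bias

Fix $k_0,k_1\ge1$ with $k=k_0+k_1\le4$. Within each stratum, split the records in order of appearance into as many disjoint *blocks* as possible, each with $k_0$ deprived and $k_1$ privileged records. Let $T_s$ be the number of blocks in stratum $s$, and put $T=\sum_sT_s$ and $o_s=\min(p_0(s),p_1(s))$.

**Lemma 6.1.** *Let $n\ge4$, and let $D_0,D_1$ be arbitrary.*

(a) $\mathbb ET_s\gtrsim no_s\min(1,no_s)^{k-1}$.

(b) *For every real function $\phi$ of the labels in a block,* $\operatorname{Var}\sum_{\rm blocks}\phi\le(k+1)\,\mathbb E\sum_{\rm blocks}\phi^2$.

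*Proof.* (a) Assume $o_s>0$. Cut each sample into batches of $b=\min(\lfloor n/4\rfloor,\lceil1/o_s\rceil)$ records, and combine four batches from each group into a round. There are at least $n/(8b)$ rounds. A batch meets stratum $s$ with probability at least $\min(1,bo_s)/2$. So a round contains enough records for a block in $s$ with probability at least $(\min(1,bo_s)/2)^k$. The number of such rounds is at most $T_s$, and $b\asymp\min(n,1/o_s)$. This gives (a).

(b) Given the strata of all records, the blocks have independent labels. The expected conditional variance is therefore at most $\mathbb E\sum\phi^2$. The conditional mean is $F=\sum_sc_sT_s$, where $c_s$ is the mean of $\phi$ in stratum $s$.

Let $F_r$ be the value of $F$ after deleting record $r$. Deleting a record of group $a$ lowers $T_s$, by one, only if that group has exactly $k_aT_s$ records in $s$. So at most $kT_s$ deletions change $T_s$. The Efron–Stein inequality [15] gives
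$$\operatorname{Var}F\le\sum_r\mathbb E(F-F_r)^2\le k\,\mathbb E\sum_sc_s^2T_s\le k\,\mathbb E\sum_{\rm blocks}\phi^2.\qquad\square$$

For bias model $m$, use blocks with one deprived label $Y_0$ and $m$ privileged labels $Y_1,\dots,Y_m$. The **peer disparity** of a candidate correction $C\in\mathcal L_m$ is
$$\Psi(C)=\sum_{\rm blocks}\big(Ce_{Y_0}\wedge e_{Y_1}\big)\otimes e_{Y_2}\otimes\cdots\otimes e_{Y_m}.$$
It is linear in $C$. A block in stratum $s$ contributes on average
$$\psi_s(C)=(Cu_s\wedge v_s)\otimes v_s^{\otimes(m-1)}.$$

**Example 6.1.** Write the labels as $0$ and $1$. Take two equally large strata with fair positive rates $1/4$ and $3/4$, and flip each deprived label with probability $1/4$. Both groups still have base rate $1/2$, and $\mathbb E[Y_0-Y_1]=0$, so the one-peer disparity sees nothing. A second peer reveals the bias, since $\mathbb E[(Y_0-Y_1)Y_2]=-1/32$. Replacing $Y_0$ by $c(Y_0)$ makes both averages vanish only if $c(0)=-1/2$ and $c(1)=3/2$. This is exactly the correction that inverts the flips.

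The next lemma shows that with $m$ peers the contributions of different strata cannot cancel. We measure the error of an estimate up to scale:
$$\operatorname{err}(C)=\min\{1,\operatorname{dist}(C^*,\mathbb RC)\}.$$

**Lemma 6.2.** *Consider a regular instance. Let $\zeta_s\ge0$ be weights on the shared strata, with $\zeta_s\ge\tau\omega_s$ whenever $\omega_s\ge\kappa/(4N)$. Let $\Psi'$ be a linear map on $\mathcal L_m$ within $\Delta$ of $\bar\Psi=\sum_s\zeta_s\psi_s$ in operator norm. If $\tilde C$ minimizes $|\Psi'(C)|$ subject to $|C|=1$, then $\operatorname{err}(\tilde C)\lesssim\Delta/\tau$.*

*Proof.* Fix $C\in\mathcal L_m$ and let $E$ be the traceless part of $CM$. By (2), $Cu_s\wedge v_s=(Ev_s\wedge v_s)/Z_s$. In particular $\bar\Psi(C^*)=0$.

We claim that there is a linear functional $\ell_E$ of norm $O(|E|)$ such that, for every probability vector $v$,
$$\ell_E\big((Ev\wedge v)\otimes v^{\otimes(m-1)}\big)\ge\tfrac12|Ev\wedge v|^2.\tag{4}$$

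- If $m=1$, then $(Ev\wedge v)_{ij}=(E_{ii}-E_{jj})v_iv_j$. Multiplying by $E_{ii}-E_{jj}$ and summing gives $\sum_{i,j}(E_{ii}-E_{jj})^2v_iv_j\ge|Ev\wedge v|^2$.
- If $m=2$, let $c$ be the common column sum of $E$ and put $F=E-cI$. Then $\sum_j(Ev\wedge v)_{ij}=(Fv)_i$. Hence $\sum_{i,j,l}F_{il}(Ev\wedge v)_{ij}v_l=|Fv|^2$. This is at least $\frac12|Fv\wedge v|^2=\frac12|Ev\wedge v|^2$.
- If $m=3$, each entry of $Ev\wedge v$ is a linear form in $v\otimes v$ with coefficients $O(|E|)$. So $|Ev\wedge v|^2$ is itself a functional of the required kind.

Strata with $\omega_s<\kappa/(4N)$ contribute at most $\kappa|E|^2/2$ to (1). Summing (4) over the strata therefore gives
$$|E|\,|\bar\Psi(C)|\gtrsim\sum_s\zeta_s|Ev_s\wedge v_s|^2\gtrsim\tau|E|^2.$$
The matrix $C-EC^*$ is a multiple of $C^*$, so $|\bar\Psi(C)|\gtrsim\tau\operatorname{dist}(C,\mathbb RC^*)$.

Comparing $\tilde C$ with $C^*/|C^*|$ gives $|\bar\Psi(\tilde C)|\le2\Delta$. The sine of the angle between $\tilde C$ and $C^*$ is thus $O(\Delta/\tau)$. $\square$

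### 6.2 Recovering the Fair World

The intervention has three steps.

1. Find a unit-norm $\tilde C\in\mathcal L_m$ that minimizes $|\Psi(C)|$. This is an eigenvector problem of size at most $L^2$.
2. Put $\hat C=\tilde C/(\mathbf 1^\top\tilde C\hat u)$, where $\hat u$ is the empirical label distribution of the deprived records.
3. Return the $\hat h\in\mathcal H$ that minimizes the error corrected as in [7]:
$$\hat R(h)=\frac{\pi_0}n\sum_{\rm deprived}\ \sum_{y\ne h(X,0)}\hat C_{yY}+\frac{\pi_1}n\sum_{\rm privileged}\mathbb 1\{h(X,1)\ne Y\}.$$

Any estimate that is undefined is set to $I$. Step 1 is modified, as described in the proof, for selection bias with arbitrary strata and for known sizes.

**Theorem 6.2.** *For all $\kappa,N,d,n$ and every $\kappa$-regular instance of the regime, $\mathbb E\operatorname{ex}(\hat h)$ is at most a constant times the right side of (3).*

*Proof.* We may assume $n\ge4$. It suffices to prove
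$$\mathbb E\operatorname{err}(\tilde C)\lesssim n^{-1/2}\max(1,N/n)^\rho.\tag{5}$$
Indeed, $\hat u$ has expected error $O(n^{-1/2})$ and $\mathbf 1^\top C^*\mathbb E\hat u=1$. So (5) also bounds $\mathbb E\min(1,|\hat C-C^*|)$. With $C^*$ in place of $\hat C$, the estimate $\hat R(h)$ is unbiased, because $P_0=C^*D_0$. It is also a bounded linear combination of empirical frequencies over classes of VC dimension at most $d$. Its expected uniform deviation is therefore $O(\sqrt{d/n})$ [15]. The theorem then follows from $\operatorname{ex}(\hat h)\le\min(1,2\sup_h|\hat R(h)-R(h)|)$.

*Arbitrary and balanced strata.* Put $\tau=n\min(1,n/N)^m$. By (2) and Lemma 6.1(a), the weights $\zeta_s=\mathbb ET_s$ satisfy the hypothesis of Lemma 6.2 with a constant multiple of $\tau$. Lemma 6.1(b), applied to each coefficient of $\Psi$, gives $\mathbb E\|\Psi-\mathbb E\Psi\|^2\lesssim\mathbb ET$. Hence
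$$\mathbb E\operatorname{err}(\tilde C)\lesssim\sqrt{\mathbb ET}/\tau.$$
Since $T\le n$, this is (5) with $\rho=m$. For balanced strata we also have
$$\mathbb ET\le\sum_snp_0(s)\big(np_1(s)\big)^m\lesssim n(n/N)^m.$$
So $\mathbb ET\lesssim\tau$, which gives $\rho=m/2$.

*Selection bias with arbitrary strata.* We must improve $\rho=1$ to $\rho=1/2$. Apply (1) to the traceless part of the coordinate projection onto a nonempty proper set of labels. It shows that some pair $\{i,j\}$ separated by this set has $\sum_s\omega_sv_{s,i}v_{s,j}\ge\kappa/L^2$. Such pairs therefore form a connected graph on the labels.

Let $J_{ij}$ count the blocks with $(Y_0,Y_1)=(i,j)$, and put $\bar J_{ij}=J_{ij}+J_{ji}$. For an edge of the graph, discard the strata with $\omega_s<\kappa/(2L^2N)$ and apply Lemma 6.1(a). This gives $\mathbb E\bar J_{ij}\gtrsim\tau$. Lemma 6.1(b) gives $\operatorname{Var}\bar J_{ij}\le3\mathbb E\bar J_{ij}$. Take a maximum spanning tree for the weights $\bar J_{ij}$. By Chebyshev's inequality, all its edges have weight $\gtrsim\tau$ with probability $1-O(1/\tau)$.

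Now condition on the strata and on the unordered pair of labels in each block. This fixes the tree. It makes $J_{ij}$ binomial with $\bar J_{ij}$ trials and success probability $M_{ii}/(M_{ii}+M_{jj})$, which is bounded away from $0$ and $1$. Define a positive diagonal $\tilde C$ by $\tilde C_{ii}(J_{ij}+1)=\tilde C_{jj}(J_{ji}+1)$ along the tree. Each of these $L-1$ ratios is estimated from $\gtrsim\tau$ trials, so $\mathbb E\operatorname{err}(\tilde C)\lesssim\tau^{-1/2}$.

*Known sizes.* For $m=1$, average $(\omega_S/w_a(S))e_Y$ over group $a$. The terms are bounded. Their means are $M\bar v$ for $a=0$ and $\bar v$ for $a=1$, where $\bar v=\sum_s\omega_sv_s$. The connected graph above shows that every coordinate of $\bar v$ is $\gtrsim1$. Coordinatewise ratios give (5) with $\rho=0$.

For $m\ge2$, let $U_a$ be the average of
$$\mathbb 1\{s=s'\}\frac{\omega_s}{w_a(s)w_1(s)}\,e_ye_{y'}^\top$$
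over pairs of distinct records, $(s,y)$ from group $a$ and $(s',y')$ from group $1$. Then $\mathbb EU_0=M\Sigma$ and $\mathbb EU_1=\Sigma$, where $\Sigma=\sum_s\omega_sv_sv_s^\top$. The summand has second moment $O(N)$, and its conditional mean given either record is bounded. So $\mathbb E|U_a-\mathbb EU_a|^2\lesssim1/n+N/n^2$.

For a unit vector $b$, apply (1) to the traceless part of $(e_1-e_2)b^\top\in\mathcal L_2$. This gives $b^\top\Sigma b\ge\kappa/4$. Hence $\tilde C=U_1U_0^{-1}$ satisfies (5) with $\rho=1/2$. $\square$

For balanced strata, the guarantee survives small violations of parity and a small dependence of the bias on the features.

**Corollary 6.1.** *Let $(P,M)$ be regular and balanced. Suppose the deprived group really follows $P_0'$ and its records follow $D_0'$. Assume that, in total variation, $P_0'$ is within $\xi$ of $P_0$, and $D_0'$ is within $\xi w_0(s)$ of $MP_0$ on each stratum $s$. Then Theorem 6.2 holds in the world $(P_0',P_1)$ with an additional term $O(\xi)$.*

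*Proof.* We may assume $\xi$ is small. Then $p_0(s)\asymp w_0(s)$ still holds, and each $u_s$ moves by $O(\xi)$. This adds $O(\xi\,\mathbb ET)=O(\xi\tau)$ to $\Delta$ in Lemma 6.2. It also adds a bias $O(\xi)$ to $\hat u$ and to the corrected error. $\square$

### 6.3 Fair Worlds That Look Alike

For the lower bound we need two biases in the same model that cannot be told apart by $m$ records from one stratum.

Put $v(\eta)=\eta e_1+(1-\eta)e_2$ and $\Lambda=\{0.6,0.7,0.8,0.9\}$. The uniform law on $\Lambda$ is symmetric about $3/4$, with variance $\sigma^2=1/80$. Let $G=gb^\top$, where $b=(1-\eta_*)e_1-\eta_*e_2$ and the parameters are as follows.

| $m$ | $\eta_*$ | $g$ | $q(\eta)$ |
|---|---|---|---|
| 1 | $0$ | $e_1$ | $\eta(1-\eta)$ |
| 2 | $3/4$ | $e_1-e_2$ | $\eta-3/4$ |
| 3 | $3/4-\sigma$ | $v(3/4+\sigma)$ | $\sigma^2-(\eta-3/4)^2$ |

Since $b^\top v(\eta)=\eta-\eta_*$, direct calculation gives three facts.

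- $G\in\mathcal L_m$, and $Gv(\eta)\wedge v(\eta)=q(\eta)\,e_1\wedge e_2$ with $q(1/2)\ne0$.
- Under the uniform law on $\Lambda$, $q$ is orthogonal to all polynomials of degree at most $m-2$.
- $G$ vanishes on the hyperplane $W$ spanned by $v_*=v(\eta_*)$ and $e_3,\dots,e_L$.

Put $C_t=I+tG$. We identify the span of $e_1,e_2$ with $\mathbb R^2$ and let
$$\Gamma=\{(\alpha v(\eta),\beta v(\eta)):\alpha,\beta\in\{1,2,3,4\},\ \eta\in\Lambda\}\subset\mathbb R^2\times\mathbb R^2.$$

**Lemma 6.3.** *For small $|t|$ there is a law $\nu_t$ on $\Gamma$, with weights $1/64+O(|t|)$, such that for $(z,z')\sim\nu_t$ the moments of $(C_t^{-1}z,z')$ up to degree $m$ do not depend on $t$.*

*Proof.* Let $\nu_0$ be uniform. On polynomials $f$ of degree at most $m$, define
$$\ell_t(f)=\mathbb E_{\nu_0}f(C_tz,z')-\mathbb E_{\nu_0}f(z,z').$$
This functional has norm $O(|t|)$.

Suppose $f$ vanishes on $\Gamma$. The polynomial $f(\alpha v(\eta),\beta v(\eta))$ has degree at most three in each variable and vanishes on a $4\times4\times4$ grid, so it is zero. Thus $f$ vanishes on all parallel pairs.

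It follows that $f=\det(z,z')f_1$ with $\deg f_1\le m-2$. To see this, divide $f$ by the determinant so that no monomial of the remainder contains $z_1z_2'$. Such monomials stay distinct under the substitution $z=\alpha v$, $z'=\beta v$ with $v\in\mathbb R^2$, so the remainder is zero. Therefore
$$\ell_t(f)=t\,\mathbb E\big[\alpha\beta\,q(\eta)\,f_1(\alpha C_tv(\eta),\beta v(\eta))\big]=0,$$
by the orthogonality of $q$, applied for fixed $\alpha$ and $\beta$.

So $\ell_t(f)$ depends only on the values of $f$ on $\Gamma$, and it is represented by signed weights of size $O(|t|)$. They sum to zero because $\ell_t(1)=0$. Adding them to $\nu_0$ gives a law with $\mathbb E_{\nu_t}f(z,z')=\mathbb E_{\nu_0}f(C_tz,z')$. Apply this identity to $f(C_t^{-1}z,z')$. $\square$

**Theorem 6.3.** *Under the conditions of Theorem 6.1, $\mathcal R$ is at least a constant times the right side of (3). This remains true if $M$ is required to be nonnegative. If $d\le\lfloor N/(L+2)\rfloor$, it remains true under WAE.*

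*Proof.* Put $K=\lfloor N/(L+2)\rfloor$ and $\theta=50n/K$. We first prove the second term of (3) when $\theta$ is below a small constant. Otherwise that term is $O(n^{-1/2})$ and Step 5 covers it.

*Step 1: a random instance.* Let $S=X$. Give each stratum a pair $\lambda_s=(\lambda_{s,0},\lambda_{s,1})$ of nonnegative vectors as follows.

- *Frame strata.* For each $v$ among $v_*,e_3,\dots,e_L$ and the average of these vectors, $K$ strata have $\lambda_s=(v,v)$.
- *Target strata.* $K$ strata have $\lambda_s=(v(1/2),0)$.
- *Hidden strata.* $K$ strata have $\lambda_s=(C_t^{-1}z,z')$, with independent draws $(z,z')\sim\nu_t$.

Any remaining strata are empty. Define
$$P_0(s)\propto C_t\lambda_{s,0},\qquad P_1(s)\propto\lambda_{s,1},\qquad D_0(s)\propto M_*\lambda_{s,0}.$$
Here $M_*=I$ if $m=1$, and $M_*=\frac12(I+\mathbf 1\mathbf 1^\top/L)$ otherwise. The world satisfies WAE. For $|t|$ at most a small constant $t_0$, the bias $M\propto M_*C_t^{-1}$ is nonnegative and lies in $\mathcal L_m$.

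The moments of a hidden $\lambda_s$ up to degree $r=m$ do not depend on $t$. This construction serves for balanced strata, and for arbitrary strata when $m=1$. The other cases need two variants.

- *Arbitrary strata, $m\ge2$.* Independently with probability $\theta$, replace each hidden stratum by a *decoy* with $\lambda_s=(v_*,v_*)/\theta$. Decoys are fair because $C_tv_*=v_*$.
- *Known sizes, $m\ge2$.* Use the matrix $G$ for label bias, and take $z=z'=v(\eta)$ with $\eta$ uniform on $\Lambda$. Then $w_0$ and $w_1$ are deterministic and independent of $t$. Moments match up to degree $r=1$, because $C_t$ fixes $v(3/4)$.

*Step 2: regularity.* Since $\theta$ is small, $K$ is large. So with probability at least $0.98$, each $\eta\in\Lambda$ occurs in at least $K/10$ hidden strata, and the decoys have unnormalized mass at most $100K$ in each group. On this event each group has total mass $\asymp K$, and $|M|$ and $|M^{-1}|$ are bounded. Each frame vector, and each $v(\eta)$ with $\eta\in\Lambda$, then carries overlap bounded below by a constant.

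Suppose a matrix has all these vectors as eigenvectors. It is scalar on the span of $e_1,e_2$, where it has three distinct eigenlines. It is scalar on $W$, where a basis and its average are eigenvectors. These two spaces share $v_*$ and together span $\mathbb R^L$, so the matrix is scalar. By compactness, (1) holds, even over $\mathcal L_3$, with a constant $\kappa_0$ depending only on $L$. Without decoys the instance is also balanced, after decreasing $\kappa_0$.

*Step 3: indistinguishability.* Consider independent Poisson counts with means $\theta\lambda_s$. For a hidden stratum that is not a decoy, let $F_t(j)$, $j\in\mathbb N^4$, be the law of its four counts, and let $\mu_t(j)=\mathbb E\lambda_s^j$. Write $\|j\|$ for the sum of the entries of $j$.

We have $\mu_t(j)=\mu_0(j)$ for $\|j\|\le r$. The support points are bounded, and both they and their weights move by $O(|t|)$. So $|\mu_t(j)-\mu_0(j)|\le|t|B^{\|j\|}$ for all $j$, with a constant $B\ge1$. Expanding the exponential gives
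$$F_t(j)=\sum_{l\in\mathbb N^4}\frac{(-1)^{\|l\|}\theta^{\|j\|+\|l\|}}{j!\,l!}\,\mu_t(j+l).$$
Hence, for $B\theta\le1$,
$$|F_t(j)-F_0(j)|\le e^4|t|\,(B\theta)^{\max(\|j\|,r+1)}/j!.\tag{6}$$

Without decoys, $F_0(j)\ge e^{-8\theta}(\theta/10)^{\|j\|}/j!$. By (6), the $\chi^2$ divergence between $t$ and $0$ in one stratum is $O(t^2\theta^{r+1})$.

With decoys, the first two entries of $v_*$ are at least $1/4$. So $j$ has probability at least $\theta e^{-2}4^{-\|j\|}/j!$, and the divergence is $O(t^2\theta^{2r+1})$.

Since $K\theta=50n$, the sum of the divergences over the independent strata is $O(t^2n\theta^{2\rho})$ in every case. Take
$$t=c\min\big(1,\ n^{-1/2}\theta^{-\rho}\big)$$
with $c$ small. The laws of the counts under $t$ and $-t$ are then within $0.1$ in total variation.

Each group has expected total count at least $100n$. With probability at least $0.97$, both totals are at least $n$. Choosing $n$ records per group at random, and passing the deprived labels through $M_*$, then simulates the dataset exactly. So the laws of the datasets under $\pm t$ are within $0.16$.

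*Step 4: the decision.* On a target stratum, the first two coordinates of $C_tv(1/2)$ differ by $2tq(1/2)$. The best label there is $1$ for one sign of $t$ and $2$ for the other. On all other strata the best label is known in advance; on hidden strata and decoys it is $1$. Let $\mathcal H$ consist of the two resulting Bayes classifiers.

Let $\varphi$ be the fraction of target strata on which $\hat h(\cdot,0)\ne1$. On the event of Step 2, the excess error is $\gtrsim t\varphi$ for one sign and $\gtrsim t(1-\varphi)$ for the other. Restricted to that event, the expectations of $\varphi$ and $1-\varphi$ under the respective signs sum to at least $1-0.16-0.04$. So some regular instance has $\mathbb E\operatorname{ex}(\hat h)\gtrsim t$.

*Step 5: the first term.* Take $M=I$ and keep the frame strata. Assign the pairs $(v(\eta),v(\eta))$, $\eta\in\Lambda$, to the hidden strata as evenly as possible. Move the mass of the target strata onto $d$ equally likely points that occur only in the deprived group. These points form one stratum, or separate strata if $d\le K$.

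Any binary label probabilities on these points give a regular, balanced instance with the same stratum sizes. Let $\mathcal H$ contain all binary labelings of these points, with Bayes predictions elsewhere. On $d$ equally likely points, every learner with $n$ examples has worst-case expected excess error $\gtrsim\min(1,\sqrt{d/n})$ [16, Chapter 5]. This completes the proof. $\square$

**Corollary 6.2.** *Let $\kappa\le\kappa_0$. Under WAE with $\mathcal X=\mathbb N$, and for each bias model, there is a class of two classifiers for which the minimax excess error stays bounded away from zero as $n\to\infty$.*

*Proof.* Split $\mathbb N$ into $L+2$ infinite sets, one for each family of strata in Step 1. This fixes $\mathcal H$. For each $n$, take $K$ so large that $t=c$. $\square$

### 6.4 Why Fewer Peers Do Not Suffice

Favier et al. classify interventions by the measure they optimize. We formalize this with statistical queries [17].

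A *measure of order $k$* specifies $k$ groups and a function of $k$ records with values in $[-1,1]$. Its value is the mean of the function over independent biased records from those groups, conditioned on their sharing a stratum. An *intervention of order $k$* adaptively requests $Q$ measures of order at most $k$. It receives each with an arbitrary error of at most $\xi\in(0,1]$, and then outputs a classifier.

Order one gives access to group-wise confusion matrices and to averages of bounded losses and gradients. It thus covers demographic parity, equalized odds and the weights used in reweighing [18]. A comparison with $m$ peers has order $m+1$.

**Theorem 6.4.** *Consider balanced $\kappa$-regular instances of bias model $m$, with $\kappa\le\kappa_0$.*

(a) *For every finite $\mathcal H$, an intervention of order $m+1$ with $Q=O(|\mathcal H|)$ has excess error $O(\xi)$, whatever $N$ is.*

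(b) *If $N$ exceeds a sufficiently large constant times $\xi^{-2}\log(2Q)$, every intervention of order $m$ has worst-case expected excess error $\gtrsim1$. This holds under WAE with $|\mathcal H|=2$.*

*Proof.* (a) Let $\zeta_s\propto p_0(s)p_1(s)^m$ sum to one. The coefficients of $\sum_s\zeta_s\psi_s$ are, up to constant factors, measures of order $m+1$. Balance gives $\zeta_s\gtrsim\omega_s(N\omega_s)^m$. So Lemma 6.2 applies with $\tau\asymp1$ and $\Delta\lesssim\xi$. The remaining two steps of the intervention use $O(|\mathcal H|)$ measures of order one.

(b) Use the construction without decoys, at $t=\pm t_0$. A measure of order at most $m$ is a ratio $\sum_sf_s(\lambda_s)/\sum_sf'_s(\lambda_s)$. Its terms are polynomials of degree at most $m$, bounded on the support. The frame strata make the denominator at least $K$. By Lemma 6.3, the means of the numerator and denominator do not depend on $t$.

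Answer each request with the ratio of these means. The requests and the output are then independent of the instance. By Hoeffding's inequality, all answers are valid with probability at least $1-4Qe^{-c\xi^2K}\ge0.99$. Step 4 of the previous proof now gives expected excess error $\gtrsim t_0$. $\square$

### 6.5 Testing the Type of Bias

For arbitrary $D_0,D_1$, define the misfit of bias model $m$ by
$$V_m=\min_{C\in\mathcal L_m,\ |C|=1}\ \sum_so_s\,|Cu_s\wedge v_s|^2.$$
Every instance of the model has $V_m=0$. Take binary labels and $S=X$. Then $V_2=0$ is the linear relation between scores in [2, Theorem 6.6], and $V_1=0$ is the relation between odds in [2, Theorem 6.8], both on the shared strata.

**Theorem 6.5.** *Fix $m$ and a sufficiently small $\gamma>0$. Distinguishing $V_m=0$ from $V_m\ge\gamma$ with error probability at most $1/3$ has sample complexity $\Theta(N^{6/7})$, with constants depending on $L$ and $\gamma$.*

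*Proof.* For the upper bound, use blocks with two deprived labels $Y_0,Y_0'$ and two privileged labels $Y_1,Y_1'$. Define the quadratic form
$$\Phi(C)=\sum_{\rm blocks}\big\langle Ce_{Y_0}\wedge e_{Y_1},\ Ce_{Y_0'}\wedge e_{Y_1'}\big\rangle.$$
Its mean is $\sum_s\mathbb ET_s\,|Cu_s\wedge v_s|^2$. By Lemma 6.1(b), the minima of $\Phi$ and $\mathbb E\Phi$ over unit $C\in\mathcal L_m$ differ by $O(\sqrt n)$ with probability at least $0.9$.

If $V_m=0$, the minimum of $\mathbb E\Phi$ is zero. If $V_m\ge\gamma$, discard the strata with $o_s<\gamma/(4N)$. Lemma 6.1(a) then shows that this minimum is $\gtrsim n\min(1,n/N)^3$. The two cases separate once $n$ is a large multiple of $N^{6/7}$.

For the lower bound, use the construction for combined bias with decoys and $M_*=I$. At $t=0$ all three misfits vanish. For the alternative, let each hidden stratum independently use $t=0$ or $t=t_0$ with equal probability. With probability at least $0.98$, the total mass is $O(K)$ and all eight pairs $(t,\eta)$ occur $\gtrsim K$ times.

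On this event, suppose $Cu_s\wedge v_s=0$ on all shared strata. By Step 2, $C$ is scalar. Since $C_{t_0}^{-1}v(\eta)$ is not parallel to $v(\eta)$ for $\eta\in\Lambda$, it is zero. By compactness, all three misfits exceed a positive constant.

By Step 3 and convexity, the divergences sum to $O(n\theta^6)=O(n^7/N^6)$. No test succeeds when $n$ is a small multiple of $N^{6/7}$. $\square$

## 7 Discussion

### 7.1 Significance and Limitations of the Results

The three bias models differ in how a wrong correction can hide. For binary labels, a wrong correction of selection bias pushes all scores in the same direction, so a single average exposes it. A wrong correction of label bias can change direction once as the score varies, and a wrong correction of combined bias can do so twice. Each change of direction requires another peer, and larger sets of peers are rarer in a sample.

Identification and learning also come apart. Every regular instance is determined by its data distribution. Yet Corollary 6.2 shows that WAE alone gives no uniform guarantee on an infinite feature space. This parallels the hardness of conditional independence testing [19].

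The results have limits. Recovery is relative to the treatment of the privileged group. The constants depend on $\kappa$ and $L$, and we have not optimized this dependence. Plain statistical parity does not satisfy (1) under label bias, in line with the ambiguity found in [2]. Finally, the lower bounds use unstructured strata, some of which contain no privileged individuals. Smoothness or other structure may allow faster rates.

### 7.2 Reweighing and Unlabeled Data

Consider binary labels and a nonnegative $M$ with positive determinant. Up to an additive constant, the exactly corrected loss weights a deprived record with label $y$ by $C^*_{yy}-C^*_{y'y}>0$, where $y'$ is the other label. So reweighing can undo label bias as well as selection bias. The weights must come from peer comparisons, whereas those of [18] come from base rates.

Wick et al. [3] found that a method using unbiased unlabeled data withstood selection bias better than the others they tested. In our setting, an unlimited supply of such data reveals the stratum sizes. That knowledge removes the dependence on $N$ for selection bias. For the other two models it lowers the exponents $4/5$ and $6/7$ to $1/2$.

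## 8 Conclusion and Future Work

Under conditional statistical parity, an identifiable label or selection bias can be undone from far fewer records than there are strata. Selection bias, label bias and their combination require one, two and three peers, and Theorem 6.1 gives the optimal sample complexity of each. The same comparisons test whether a bias model fits the data.

Several questions remain. We do not know the optimal dependence on the number of labels or on $\kappa$. Corollary 6.1 tolerates approximate assumptions only for balanced strata, and the price of such tolerance in general is open. It would also be useful to know the optimal rates when strata are learned from continuous features.
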